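# Nonparametric identification of individual indirect effects with three or more uncausally related mediators

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several mediators share an unobserved cause, one would like to know how much of a treatment effect each of them carries. Jérolon et al. (2018) proved that sequential ignorability identifies the direct and joint indirect effects, but their formula for the effect through one mediator contains an unobservable cross-world law. They recover this law for independent mediators, and in Gaussian models where the cross-world correlations are postulated. We introduce an assumption that weakens both mutual independence and this postulate, and we show that under it the law can be learned from the dependence between the mediators. With three or more mediators, continuous or categorical with comparable numbers of levels, all individual indirect effects are generically identified. No parametric model, restriction on the outcome regression, or auxiliary variable is used. With two mediators the result is false. We give closed formulas for categorical and latent class mediators, and we determine the Gaussian cross-world law up to one sign.

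## 1 Introduction

Causal mediation analysis splits the effect of a treatment $T$ on an outcome $Y$ according to the intermediate variables that transmit it. Often these variables do not affect one another but are dependent because of an unmeasured common cause. Jérolon et al. (2018) call them *uncausally correlated*. The indirect effect through a mediator $M$ then depends on the joint law of $M$ under one treatment and the other mediators $W$ under the opposite treatment. The causal graph does not identify this law (Shpitser, 2013).

Earlier work avoids the difficulty in four ways.

- Imai and Yamamoto (2013) and Taguri et al. (2018) treat independent mediators.
- VanderWeele and Vansteelandt (2014) use additive outcome models, and Xia and Chan (2022) use an effect-homogeneity assumption.
- Jérolon et al. (2018) set the cross-world correlations equal to the observed ones.
- One can settle for bounds. For the related problem of post-treatment confounding, sharp bounds are due to Miles et al. (2017) and, through optimal transport, to Levis and Bonvini (2026).

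In this article the cross-world dependence is left unknown and is recovered from the data. Some addition to sequential ignorability is unavoidable (Section 4). Ours says, roughly, that treatment does not make a mediator respond to new features of the common cause. Theorem 3.1 shows that this gives generic identification with three or more mediators, and not with two. Theorems 3.2 and 3.5 give explicit answers.

The closest idea is that of Wu and Mao (2025) and Shahn and Madigan (2025). They identify the transition kernel between two categorical potential outcomes, assuming that it is the same at all levels of an observed *pretreatment* variable. Here that role is played by the other mediators, which treatment also changes in an unknown way. Their linear system therefore becomes a multilinear one.

The use of three measurements comes from latent structure analysis (Kruskal, 1977; Allman et al., 2009). Latent structure has been used for causal identification by Carneiro et al. (2003) and Zhou et al. (2020). Unlike these authors, we do not need the latent structure to be identifiable. Bridge equations are borrowed from proximal inference (Miao et al., 2018).

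We use the following notation:

- $T\in\{0,1\}$, $Y$, $X$: treatment, outcome and pretreatment covariates;
- $Z=(M^1,\dots,M^K)$: the real-valued mediators;
- $W^k$: the vector $Z$ without $M^k$;
- $P_t$, $\mathbb E_t$: the law of $Z$, and expectation, given $T=t$ and $X=x$;
- $\mu_t(z)=\mathbb E_t[Y\mid Z=z]$: the outcome regression;
- $\mathcal B$: the bounded Borel functions on $\mathbb R$, with the supremum norm.

## 2 Brief review of mediation with uncausally related mediators

All statements are conditional on $X=x$, which we omit. An effect identified for almost every $x$ is identified on average. The indirect effect through $M^k$ is

$$\delta^k(t)=\mathbb E[Y(t,M^k(1),W^k(t))]-\mathbb E[Y(t,M^k(0),W^k(t))].$$

The Sequential Ignorability for Multiple Mediators Assumption (SIMMA) requires, for each $(M,W)=(M^k,W^k)$ and all $t,t',t''$,

$$\{Y(t,\cdot),M(t'),W(t'')\}\perp T,\qquad Y(t,\cdot)\perp (M(t'),W(t''))\mid T.$$

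We include consistency, integrability and positivity in SIMMA. Positivity means that $0<\mathbb P(T=1)<1$ and that the law of $(M(t'),W(t''))$ is dominated by $P_t$. In particular, $Z(t)$ has law $P_t$.

**Theorem 2.1** (Jérolon et al., 2018, Theorem 3.1). *Under SIMMA, the direct, joint indirect and total effects are identified, and*

$$\mathbb E[Y(t,M^k(t'),W^k(t))]=\int\mu_t\,dF_{(M^k(t'),W^k(t))}.\tag{2.1}$$

For $t'\ne t$ the integrating law is not observed. To evaluate (2.1) with correlated mediators, these authors take a Gaussian model and assume

$$\operatorname{cor}(M^i(t),M^j(t'))=\rho_{ij}\quad\text{for all }i,j,t,t'.\tag{2.2}$$

## 3 Extension to the individual indirect effects

### 3.1 Definitions

For $s\in\{0,1\}^K$, let $Z(s)=(M^1(s_1),\dots,M^K(s_K))$, and let $W^k(s)$ be this vector without its $k$-th entry.

Call $f\in\mathcal B$ *$(k,t)$-null* if $\mathbb E_t[f(M^k)\mid W^k]=0$. Let $V_t^k$ be the quotient of $\mathcal B$ by these functions. Its dimension is the *rank* of $M^k$ in arm $t$. Ranks are observable. For categorical mediators, this is the rank of the contingency table of $M^k$ against $W^k$.

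### 3.2 Assumptions

**Bridge Assumption (BA).** For every $k$ and $f\in\mathcal B$ there is $h\in\mathcal B$, called a *bridge* of $f$, such that

$$\mathbb E[f(M^k(1))-h(M^k(0))\mid W^k(s)]=0\quad\text{for all }s.\tag{3.1}$$

The bridges are unknown, and the names of the two arms may be exchanged. BA holds in each of the following cases.

**(a) Independent mediators.** The pairs $(M^k(0),M^k(1))$ are mutually independent. Take $h$ constant.

**(b) Deterministic responses.** Here $M^k(1)=\varphi_k(M^k(0))$, and we take $h=f\circ\varphi_k$. This includes rank preservation. It also includes (2.2), which for $i=j$ forces $\operatorname{cor}(M^i(0),M^i(1))=1$.

**(c) Separate random responses.** The law of $Z(0)$ is arbitrary. Given $Z(0)$, the $M^k(1)$ are independent with laws $Q_k(M^k(0),\cdot)$, for unknown Markov kernels $Q_k$. Take $h=Q_kf$. We write $P_1=P_0Q$.

**(d) Latent classes.** The pairs $(M^k(0),M^k(1))$ are independent given a latent $U$ with finitely many values. For each $k$, the laws of $M^k(0)$ given $U=u$ are linearly independent. Choose $h$ with $\mathbb E[h(M^k(0))\mid U]=\mathbb E[f(M^k(1))\mid U]$. The class may modify the effect of treatment arbitrarily.

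A law of $(Z(0),Z(1))$ is *admissible* if it has margins $P_0,P_1$ and satisfies BA. The observed pair $(P_0,P_1)$ is *identifying* if all admissible laws give the same law to $Z(s)$, for each of the $2^K$ vectors $s$.

### 3.3 Identifiability

Under control, let each mediator be either categorical with $d_k\ge2$ levels or continuous. Let $\nu_k$ be counting measure or Lebesgue measure accordingly. Let $\mathcal D$ be the set of probability densities with respect to $\nu=\bigotimes\nu_k$. It is complete in the $L^1$ metric.

A kernel $Q_k$ is *injective* if it maps distinct $\nu_k$-densities to distinct laws, or equivalently if it is injective on $L^1(\nu_k)$. Examples are invertible transition matrices, one-to-one transformations, and the addition of Gaussian noise.

**Theorem 3.1.** *Assume SIMMA and BA. If $(P_0,P_1)$ is identifying, then every $\delta^k(t)$ is nonparametrically identified, whatever the outcome regression. Moreover:*

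*(i) Suppose that the mediators are categorical and*

$$2d_k\le\prod_{j\ne k}d_j\quad\text{for all }k.\tag{3.2}$$

*For Lebesgue-almost every $P_0$, the pair $(P_0,P_1)$ is identifying for every $P_1$ in which each $M^k$ has rank $d_k$.*

*(ii) Suppose that $K\ge3$ and at least two mediators are continuous. For any injective kernels $Q_1,\dots,Q_K$, the densities $p$ for which $(p,pQ)$ is identifying form a dense $G_\delta$ subset of $\mathcal D$.*

*(iii) Suppose that $K=2$, and that the kernels are injective with $Q_k(m,\cdot)\ge\varepsilon Q_k(m',\cdot)$ for some $\varepsilon>0$ and all $m,m'$. If the mediators are dependent under $p$, then $(p,pQ)$ is not identifying. For some bounded outcome regression, a whole interval of values of $\delta^1(0)$ is compatible with the observed law.*

Condition (3.2) forces $K\ge3$, and it holds whenever $K\ge3$ and the $d_k$ are equal. In (ii) the kernels only describe how the data arise. The analyst does not know them, and uniqueness holds among *all* admissible laws.

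Kernels as in (iii) exist. Any positive invertible transition matrix is one. So is the kernel with density proportional to $\exp(-y^2/2+\arctan m\,\arctan y)$, by uniqueness of Laplace transforms. Three is therefore the least number of mediators for which generic identification holds. The proof is in Appendix B.

### 3.4 Categorical mediators and latent classes

Let $M=M^1$ be the mediator of interest and $W=W^1$. Suppose that $M^1,M^2,M^3$ have the same finite rank $r$ in both arms. The remaining mediators may have any rank.

Let $\phi^k_t$ be a column of bounded functions forming a basis of $V^k_t$, such as the level indicators of a full-rank categorical mediator. Inside $\mathbb E_t$, write $\phi^k$ for $\phi^k_t(M^k)$. Define the observable quantities

$$
\begin{aligned}
C^{jk}_t&=\mathbb E_t[\phi^j\phi^{k\top}],\qquad m_t=\mathbb E_t[\phi^1],\\
v_t&=(C_t^{32})^{-1}\,\mathbb E_t\big[\phi^3\,\phi^{2\top}(C_t^{12})^{-1}\phi^1\big],\\
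S_t&=\mathbb E_t\big[(v_t^\top\phi^2)\,\phi^1\phi^{3\top}\big](C_t^{13})^{-1},\\
R_t&=(m_t,\ S_tm_t,\ \dots,\ S_t^{r-1}m_t).
\end{aligned}
$$

**Theorem 3.2.** *In this setting, assume SIMMA and BA, and suppose that $C_0^{12},C_0^{13},C_0^{23}$ and $R_0$ are invertible. Then so are their analogues in arm 1, and $\delta^1(t)=\psi(t,1)-\psi(t,0)$, where*

$$\psi(t,t')=\iint\mu_t(\tilde m^1,w)\;\phi^2_{t'}(\tilde m^2)^\top(C^{12}_{t'})^{-1}R_{t'}R_t^{-1}\phi^1_t(m)\;dP_{t'}(\tilde z)\,dP_t(m,w).\tag{3.3}$$

*If the three mediators have $r$ levels each, the invertibility conditions hold for almost every law of $(M^1(0),M^2(0),M^3(0))$.*

Formula (3.3) replaces (2.1) by an expression in observed laws alone. Two special cases follow.

**Corollary 3.3.** *In case (d), suppose that the class-conditional laws of $M^1,M^2,M^3$ are also linearly independent under treatment. All admissible laws agree on the laws of $(M(t'),W(t))$ if and only if the class probabilities are distinct. In that case (3.3) holds under SIMMA.*

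**Corollary 3.4.** *Assume SIMMA and BA, and let $M^1,M^2,M^3$ take values in $\{0,1\}$. Put $\Delta_t(w)=\mu_t(1,w)-\mu_t(0,w)$ and*

$$\omega_t=\frac{\mathbb E_t\big[\prod_{k=1}^3(M^k-\mathbb E_tM^k)\big]}{\operatorname{cov}_t(M^2,M^3)}.$$

*If the numerator and denominator of $\omega_1$ are nonzero, then*

$$\delta^1(t)=(\mathbb E_1M-\mathbb E_0M)\,\mathbb E_t[\Delta_t(W)]+\frac{\omega_1-\omega_0}{\omega_t}\operatorname{cov}_t(M,\Delta_t(W)).\tag{3.4}$$

The first term of (3.4) is the formula for independent mediators. The second corrects for the common cause. Moment ratios like $\omega_t$ go back to Geary (1942) in errors-in-variables regression. The proofs are in Appendix C.

### 3.5 Gaussian mediators

Gaussian laws are symmetric, which makes correlated ones exceptional in Theorem 3.1(ii). We treat them separately, under the following condition on $k=1,2,3$ and all bounded $g$:

$$\mathbb E[g(W^k(0))\mid M^k(1)]=0\ \Longrightarrow\ \mathbb E[g(W^k(0))\mid M^k(0)]=0.\tag{3.5}$$

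It holds in case (c) with injective kernels. Indeed, the left side says that $Q_k$ annihilates $\mathbb E[g(W^k(0))\mid M^k(0)=\cdot\,]$ times the density of $M^k(0)$.

**Theorem 3.5.** *Assume BA and (3.5). Let $P_0,P_1$ be nonsingular Gaussian laws with correlations $\rho^t_{ij}$, where $\rho^1_{12}\rho^1_{13}\rho^1_{23}\neq0$. Then $(M(t'),W(t))$ is Gaussian, and there is a real number $a$ such that, for all $t,t'$ and $j\ge2$,*

$$\operatorname{cor}(M(t'),M^j(t))=a^{t'-t}\rho^t_{1j},\qquad a^2=\frac{\rho^1_{12}\,\rho^1_{13}\,\rho^0_{23}}{\rho^0_{12}\,\rho^0_{13}\,\rho^1_{23}}.$$

*Both signs of $a$ are compatible with $(P_0,P_1)$. Under SIMMA, $\delta^1(t)$ thus has at most two possible values. It is identified if $M(1)$ and $M(0)$ are known to be correlated with $M^2(0)$ in the same direction.*

Cross-world normality is a conclusion here, not a hypothesis. If the arms have equal correlations and $a>0$, then $a=1$, which is what (2.2) postulates. Otherwise the theorem gives the correct replacement. The proof is in Appendix D.

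### 3.6 Estimation algorithm

For categorical covariates and mediators, under the conditions of Theorem 3.2:

1. Estimate $P_t$ and $\mu_t$ by cell frequencies and cell means in each stratum.
2. Compute $C_t^{jk}$ and $R_t$, and evaluate (3.3).
3. Average over the empirical law of $X$.

Suppose that the observations are i.i.d., all cells have positive probability and $\mathbb EY^2<\infty$. The estimator is then a rational function of sample means whose denominator is nonzero at the truth. By the delta method it is $\sqrt n$-consistent and asymptotically normal.

## 4 Numerical illustration

Let $T$ be randomized and let $U$ be Bernoulli$(1/4)$. Given $U$, the six potential values of three binary mediators are independent. Their success probabilities for $U=0,1$ are $(0.2,0.6)$ under control and $(0.1,0.9)$ under treatment. Let $Y(t,z)=m^1m^2$ plus independent centred noise.

Each mediator has mean $0.3$ in both arms. The pairwise covariances are $0.03$ under control and $0.12$ under treatment, so (2.2) is false. We have $\omega_0=0.2$ and $\omega_1=0.4$.

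| | $\delta^1(0)$ | $\delta^1(1)$ |
|---|---|---|
| True value | 0.03 | 0.06 |
| Single-mediator formula | 0 | 0 |
| Sharp bounds under SIMMA alone | $[-0.12,\,0.18]$ | $[-0.09,\,0.21]$ |
| Formula (3.4) | 0.03 | 0.06 |

To obtain the bounds, note that any coupling of $M^1(1-t)$ and $M^2(t)$ extends to a coupling of $P_0$ and $P_1$. SIMMA and the observed law are unchanged, while $\mathbb E[M^1(1-t)M^2(t)]$ ranges over $[0,0.3]$. SIMMA alone therefore does not even give the sign of the effect.

## 5 Discussion

Under BA, the dependence that prevents the use of (2.1) also contains the information needed to evaluate it, provided there are at least three mediators.

BA is a cross-world assumption and cannot be verified, but it can be refuted. By Appendix A, no rank can increase under treatment. For three binary mediators, Appendix C shows that the squared third mixed central moment, divided by the product of the three covariances, is the same in both arms whenever it is defined.

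The results have limits. Genericity in Theorem 3.1(ii) is topological, and the proof gives no estimator. We do not claim that (3.2) is necessary, and Theorem 3.1 does not cover exactly one continuous mediator. Finally, (3.3) will be unstable when $R_t$ is nearly singular.

## Appendix A. Properties of bridges

Throughout this appendix we assume BA.

**Lemma A.1.** *If $h_k$ is a bridge of $f_k$ for each $k$, then for every $s$,*

$$\mathbb E\prod_kf_k(M^k(s_k))=\mathbb E_0\Big[\prod_{k:s_k=1}h_k(M^k)\prod_{k:s_k=0}f_k(M^k)\Big].$$

*Proof.* Replace $f_k(M^k(1))$ by $h_k(M^k(0))$ one index at a time. At each step the other factors form a function of some $W^k(s')$, so (3.1) applies. ∎

**Lemma A.2.** *The bridges of $f$ form exactly one class $H_kf\in V^k_0$, and $\dim V^k_1\le\dim V^k_0$. If these ranks are finite and equal, $H_k$ induces an isomorphism $V^k_1\to V^k_0$.*

*Proof.* Two bridges of $f$ differ by a $(k,0)$-null function, by (3.1) with $s=0$. Conversely, let $n$ be $(k,0)$-null. By Lemma A.1, $n(M^k(0))$ is orthogonal to all products $\prod_{j\ne k}f_j(M^j(s_j))$. By the monotone class theorem it has conditional mean zero given $W^k(s)$. So adding $n$ to a bridge gives a bridge.

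The map $H_k:\mathcal B\to V_0^k$ is linear. By Lemma A.1 with $s=(1,\dots,1)$, its kernel consists of $(k,1)$-null functions. Hence

$$\dim V_1^k\le\operatorname{codim}\ker H_k\le\dim V_0^k.$$

If the two ends are finite and equal, $H_k$ is onto and its kernel is exactly the space of $(k,1)$-null functions. ∎

In the latter case there is a unique matrix $L_k$ such that $L_k\phi^k_0$ is a componentwise bridge of $\phi^k_1$. This matrix is invertible and determines all bridges for $M^k$.

Let $G$ be the group of tuples $g=(g_1,\dots,g_K)$ of invertible complex $d_k\times d_k$ matrices satisfying $\mathbf 1^\top g_k=\mathbf 1^\top$. It acts on tensors by $g_1\otimes\dots\otimes g_K$. Call a tensor *rigid* if only the identity of $G$ fixes it.

**Lemma A.3.** *Suppose that each $M^k$ has finite rank $d_k$ in both arms and that $\mathbf 1^\top\phi^k_0=1$ in $V^k_0$. Put $\Theta_t=\mathbb E_t[\phi^1\otimes\dots\otimes\phi^K]$. If $\Theta_0$ is rigid, then $(P_0,P_1)$ is identifying.*

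*Proof.* Take two admissible laws, with matrices $L_k$ and $L_k'$. Lemma A.1 gives

$$\Theta_1=\Big(\bigotimes_k L_k\Big)\Theta_0=\Big(\bigotimes_k L'_k\Big)\Theta_0.$$

Write $1=c_k^\top\phi^k_1$ in $V_1^k$. Since $1$ is a bridge of $1$, we have $c_k^\top L_k=c_k^\top L'_k=\mathbf 1^\top$. Thus $(L_k^{-1}L_k')_k$ belongs to $G$ and fixes $\Theta_0$, so $L_k=L_k'$.

The two laws therefore have the same bridges. By Lemma A.1 they agree on every $Z(s)$. ∎

## Appendix B. Proof of Theorem 3.1

The opening assertion follows from (2.1).

### B.1 Categorical mediators

The next lemma is a variant, for the group $G$, of classical results on generic stabilizers of tensors (Élashvili, 1972; see Derksen et al., 2020, where (3.2) also appears). We give a direct proof.

**Lemma B.1.** *Under (3.2), almost every probability tensor of format $d_1\times\dots\times d_K$ is rigid, and its $k$-th flattening has rank $d_k$ for every $k$.*

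*Proof.* The rank statement holds because $d_k\le\prod_{j\neq k}d_j$. Put $D=\prod d_k$.

*Reduction to countably many types.* The stabilizer of a tensor is a complex algebraic group. If it is nontrivial, the Jordan decomposition shows that it contains a nontrivial element which is unipotent or semisimple. A nontrivial semisimple element generates a group whose Zariski closure is diagonalizable and so has nontrivial torsion.

In either case the stabilizer contains some $g\ne I$ all of whose eigenvalues are roots of unity. Such tuples have countably many Jordan types. Fix one, and let $\mathcal O\subset G$ be the set of tuples of that type.

*The dimension of $\mathcal O$.* Let $c(A)$ be the dimension of the centralizer of a matrix $A$, and put $y_k=1-c(g_k)/d_k^2$. Since $g_k$ has eigenvalue $1$, the nonempty set $J=\{k:g_k\ne I\}$ equals $\{k:y_k>0\}$.

The conjugacy class of $g_k$ is irreducible of dimension $d_k^2y_k$. For $k\in J$, not all of its members fix $\mathbf 1^\top$. Therefore

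$$\dim\mathcal O\le\sum_kd_k^2y_k-|J|.$$

*The fixed space.* Let $n_{\lambda,l}(A)$ count the Jordan blocks of $A$ with eigenvalue $\lambda$ and size at least $l$. Frobenius' formula (Gantmacher, 1959, Ch. VIII) and the Cauchy–Schwarz inequality give

$$\dim\{F:AF=FB\}=\sum_{\lambda,l}n_{\lambda,l}(A)\,n_{\lambda,l}(B)\le\sqrt{c(A)c(B)}.$$

Taking $A=\lambda g_i$ and $B=g_j^{-\top}$, we see that $\lambda g_i\otimes g_j-I$ has nullity at most $\sqrt{c(g_i)c(g_j)}$ for every $\lambda\ne0$.

Triangularize the tensor product of the remaining factors. Then $\bigotimes g_k-I$ is block triangular, with $D/(d_id_j)$ diagonal blocks of this form. For $i\ne j$, its nullity is thus at most

$$D\sqrt{(1-y_i)(1-y_j)}\le D-\tfrac D2(y_i+y_j).$$

*The count.* Let $y_i\ge y_j\ge y_l$ be the three largest values. The tensors fixed by some member of $\mathcal O$ form a constructible set of dimension at most $D+e-|J|$, where

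$$e=\sum_kd_k^2y_k-\tfrac D2(y_i+y_j)\le y_l\Big(\sum_kd_k^2-D\Big).$$

The inequality uses $d_i^2,d_j^2\le D/2$, which is (3.2).

We claim that $e<|J|$. Order the levels so that $d_1\le\dots\le d_K$. As a function of $d_K$, the quantity $\sum d_k^2-D$ is nonincreasing up to $\frac12d_1\cdots d_{K-1}$. Evaluating it at $d_K=d_{K-1}$ gives

$$\sum_kd_k^2-D\le d_{K-1}^2\,(K-d_1\cdots d_{K-2}).$$

So $e\le0$ unless $K=3$ and $d_1=2$. In that case (3.2) gives $d_2=d_3$, so $\sum d_k^2-D=4$. Also $y_l\le y_1\le1/2$, so $e\le2$. Since $e>0$ requires $y_l>0$, and hence $|J|=3$, the claim holds.

The non-rigid tensors thus lie in countably many proper algebraic sets, whose real points have Lebesgue measure zero. They form a cone, so they also have measure zero in the simplex. ∎

Part (i) follows from Lemmas A.3 and B.1, with the level indicators as $\phi_0^k$.

### B.2 Continuous mediators

Call $p\in\mathcal D$ identifying if $(p,pQ)$ is.

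*Step 1: identifying densities are dense.* Any $p$ can be approximated in $L^1$ by a histogram

$$p_\theta=\sum_{i_1,\dots,i_K}\theta_{i_1\dots i_K}\,u^1_{i_1}\otimes\dots\otimes u^K_{i_K}.$$

For a categorical mediator, the $u_i^k$ are point masses. For a continuous one, they are uniform densities on $d_k=d$ disjoint intervals. We take $d\ge2$ at least as large as every categorical number of levels.

Since $K\ge3$ and two mediators are continuous, this format satisfies (3.2). After a small perturbation, $\theta$ has the properties in Lemma B.1.

Let $\phi_0^k$ be the cell indicators. By injectivity, the measures $u_i^kQ_k$ are linearly independent, so we can choose bounded functions $\phi_1^k$ dual to them. Then $\Theta_0=\Theta_1=\theta$.

A function with zero integral against each $u_i^k$ is $(k,0)$-null. One with zero integral against each $u_i^kQ_k$ is $(k,1)$-null. So both ranks are at most $d_k$. Since the flattenings of $\theta$ have full rank, both ranks equal $d_k$ and the $\phi_t^k$ are bases. By Lemma A.3, $p_\theta$ is identifying.

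*Step 2: bridges can be bounded uniformly.* For an integer $N\ge1$, let $\Gamma_N(p)$ be the set of admissible laws under which every $f$ has, for every $k$, a bridge with $\|h\|\le N\|f\|$.

For a fixed admissible law and a fixed $k$, the pairs $(f,h)$ satisfying (3.1) form a closed subspace of $\mathcal B\times\mathcal B$. By BA this subspace projects onto the first factor. By the open mapping theorem, every admissible law belongs to some $\Gamma_N(p)$.

*Step 3: if $p_n\to p$ and $\gamma_n\in\Gamma_N(p_n)$, a subsequence converges weakly to a member of $\Gamma_N(p)$.* The margins $p_n$ and $p_nQ$ converge in total variation. So $(\gamma_n)$ is tight, and a subsequence converges to a law $\gamma$ with margins $p$ and $pQ$.

Expectations of products $\prod_kf_k(M^k(s_k))$, with $f_k\in\mathcal B$, also converge. To see this, approximate each $f_k$ in $L^1$ of the limiting margin by a continuous function with the same bound. Convergence in total variation controls the error under $\gamma_n$.

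Fix $k$ and $f$, and let $h_n$ be a bridge under $\gamma_n$ with $\|h_n\|\le N\|f\|$. Along a further subsequence, $h_n\to h$ weak-$*$ in $L^\infty(\nu_k)$, and we may take $\|h\|\le N\|f\|$.

Let $g=\prod_{j\ne k}f_j(M^j(s_j))$. By Lemma A.1,

$$\mathbb E_{\gamma_n}\big[\{f(M^k(1))-h(M^k(0))\}\,g\big]=\int(h_n-h)(m)\,g_n(w)\,p_n(m,w)\,d\nu.$$

Here $g_n$ is a product of the $f_j$ and their bridges, so it is bounded by a constant $C$ that does not depend on $n$. With $\nu_{-k}=\bigotimes_{j\ne k}\nu_j$, the right side has modulus at most

$$C\int\Big|\int(h_n-h)(m)\,p(m,w)\,d\nu_k(m)\Big|\,d\nu_{-k}(w)+2CN\|f\|\,\|p_n-p\|_1.$$

This tends to zero by weak-$*$ convergence and dominated convergence. Hence $h$ is a bridge of $f$ under $\gamma$, and $\gamma\in\Gamma_N(p)$.

*Step 4: conclusion.* Let $\ell_N(p)$ be the supremum, over $s$ and over two members of $\Gamma_N(p)$, of the Prokhorov distance between their laws of $Z(s)$. Let $O_N$ be the interior of $\{p:\ell_N(p)<1/N\}$.

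If $p$ is identifying and $p_n\to p$, Step 3 gives $\ell_N(p_n)\to0$. So $p\in O_N$ for every $N$.

Conversely, let $p\in\bigcap_NO_N$. Since $\ell_N(p)$ is nondecreasing in $N$, it vanishes for all $N$. By Step 2, $p$ is identifying.

The identifying densities thus form the $G_\delta$ set $\bigcap_NO_N$, which is dense by Step 1. ∎

### B.3 Two mediators

Let $p^1,p^2$ be the margins of $p$. Applying injectivity to each coordinate of the nonzero function $p-p^1\otimes p^2$ in turn shows that the mediators are also dependent under $P_1$.

Choose bounded $f_1,f_2$ with $\mathbb E_1f_k(M^k)=0$ and $\mathbb E_1[f_1(M^1)f_2(M^2)]=1$. Put $h_k=Q_kf_k$ and $\langle f,f'\rangle=\mathbb E_0[f(M^1)f'(M^2)]$, so that $\langle h_1,h_2\rangle=1$. Define

$$\Pi_1f=\langle f,h_2\rangle h_1,\qquad \Pi_2f=\langle h_1,f\rangle h_2,$$

$$Q_1^c=(I+(c-1)\Pi_1)Q_1,\qquad Q_2^c=(I+(c^{-1}-1)\Pi_2)Q_2.$$

We have $\Pi_k1=0$ and $|\Pi_kQ_k1_A(m)|\le\varepsilon^{-1}\|h_1\|\|h_2\|\,Q_k(m,A)$. So, for $c$ near $1$, $Q_k^c$ is a Markov kernel lying between $Q_k/2$ and $2Q_k$. It defines a model of type (c), which satisfies positivity whenever the original model does.

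The three numbers $\langle\Pi_1f,f'\rangle$, $\langle f,\Pi_2f'\rangle$ and $\langle\Pi_1f,\Pi_2f'\rangle$ are equal, and

$$(c-1)+(c^{-1}-1)+(c-1)(c^{-1}-1)=0.$$

Hence $pQ^c=pQ$. On the other hand $Q_1^cf_1=ch_1$, so $\mathbb E[f_1(M^1(1))\,h_2(M^2(0))]=c$.

Randomize $T$ and take $Y(t,m,w)=f_1(m)h_2(w)$. The observed law does not depend on $c$, whereas $\delta^1(0)=c-\langle f_1,h_2\rangle$. ∎

## Appendix C. Proof of Theorem 3.2 and its corollaries

*Formula (3.3).* By Lemmas A.1 and A.2, a multilinear moment of $\phi^1,\phi^2,\phi^3$ in arm 1 equals the same moment of $L_1\phi^1,L_2\phi^2,L_3\phi^3$ in arm 0. Substituting in the definitions gives successively

$$C_1^{jk}=L_jC_0^{jk}L_k^\top\ \ (j\ne k),\qquad m_1=L_1m_0,\qquad v_1=L_2^{-\top}v_0,\qquad S_1=L_1S_0L_1^{-1}.$$

Hence $R_1=L_1R_0$, that is, $L_1=R_1R_0^{-1}$.

Let $f\in\mathcal B$. In $V^1_{t'}$ we have $f=c^\top\phi^1_{t'}$, with $c^\top=\mathbb E_{t'}[f(M)\phi^{2\top}](C^{12}_{t'})^{-1}$. If $t'=1$, then $c^\top L_1\phi_0^1$ is a bridge of $f$. If $t'=0$, then $f$ is a bridge of $c^\top L_1^{-1}\phi^1_1$. Thus, for bounded $g$ and $t\neq t'$,

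$$\mathbb E[f(M(t'))\,g(W(t))]=c^\top R_{t'}R_t^{-1}\,\mathbb E_t[\phi^1g(W)].$$

For $t=t'$ the same identity follows from the definition of $V^1_t$.

The law of $(M(t'),W(t))$ therefore agrees on rectangles with the finite signed measure that integrates $\mu_t$ in (3.3). The two measures are equal, and (2.1) gives (3.3).

*Corollary 3.3.* Let there be $r$ classes, with probabilities $\pi_u>0$, and put $\Lambda=\operatorname{diag}(\pi)$. Choose $\phi_t^k$ dual to the class-conditional laws, so that $\mathbb E_t[\phi^k\mid U=u]$ is the $u$-th unit vector. Then $C_t^{jk}=\Lambda$ for $j\neq k$.

A function with zero mean in every class is null. Hence the ranks equal $r$ and the $\phi_t^k$ are bases. Direct computation gives

$$m_t=\pi,\qquad v_t=\Lambda^{-1}\mathbf 1,\qquad S_t=\Lambda^{-1},\qquad R_t=\Lambda\,(\pi_u^{-j})_{1\le u\le r,\ 0\le j<r}.$$

By Vandermonde's determinant, $R_0$ is invertible exactly when the $\pi_u$ are distinct.

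If two classes have equal probability, exchange their treated laws. This gives another model of type (d) with the same $P_0$ and $P_1$. But the matrix $\mathbb E[\phi^1_1(M^1(1))\,\phi^2_0(M^2(0))^\top]$ changes from $\Lambda$ to a nondiagonal matrix.

*The last assertion of Theorem 3.2.* With indicator bases, the four determinants are rational functions of the $r\times r\times r$ table. By the computation above, they are defined and nonzero at a diagonal table with distinct positive entries. They are therefore nonzero almost everywhere.

*Corollary 3.4.* A bridge of $m\mapsto m-\mathbb E_1M^k$ is a centred function of a binary variable, so it equals $b_k(m-\mathbb E_0M^k)$ for some $b_k$. By Lemma A.1, passing from arm 0 to arm 1 multiplies the covariances by $b_jb_k$ and the third mixed central moment by $b_1b_2b_3$. Thus $b_1=\omega_1/\omega_0\ne0$.

By (3.1),

$$\operatorname{cov}(M(1),\Delta_t(W(t)))=b_1\operatorname{cov}(M(0),\Delta_t(W(t))).$$

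Inserting this in $\delta^1(t)=\mathbb E[(M(1)-M(0))\,\Delta_t(W(t))]$ gives (3.4). ∎

## Appendix D. Proof of Theorem 3.5

Standardize the mediators in each arm and put $e_\theta(m)=\exp(i\theta m+\theta^2/2)$. Bridges of complex functions are taken on real and imaginary parts. By Lemma A.1, independence of two mediators in arm 0 implies their independence in arm 1. Hence $\rho^0_{12}\rho^0_{13}\rho^0_{23}\ne0$.

We claim that, for $k=1,2,3$, there is a real $a_k\ne0$ such that $e_{a_k\theta}$ is a bridge of $e_\theta$ for every real $\theta$.

Let $\lambda_1=\rho^0_{12}\rho^0_{13}/\rho^0_{23}$, and define $\lambda_2,\lambda_3$ cyclically. Since $\lambda_j\lambda_k=(\rho^0_{jk})^2<1$, at most one of these numbers is $\ge1$. The claim is symmetric in the three indices, so in proving it we may assume $\lambda_1,\lambda_2<1$.

For $k=1,2$, put $\alpha_k=\rho^0_{k3}$ and $\beta_k=\rho^1_{k3}$, and define

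$$(A_kh)(u)=\mathbb E\,h\big(\alpha_ku+\sqrt{1-\lambda_k}\,\xi_k\big),$$

where $\xi_1,\xi_2$ are independent standard normal variables. Gaussian convolution is injective on $L^\infty$, so $A_k$ is injective.

*Step 1: separating the first two mediators.* In arm 0, given $M^3=u$, the pair $(M^1,M^2)$ has mean $\alpha u$ and covariance

$$\operatorname{diag}(1-\lambda_1,1-\lambda_2)+v\,\alpha\alpha^\top,\qquad v=1/\lambda_3-1.$$

For bounded $g$, define the bounded continuous functions

$$F(u)=\mathbb E_0[g(M^1,M^2)\mid M^3=u],\qquad F^*(u)=\mathbb E\,g\big((\alpha_ku+\sqrt{1-\lambda_k}\,\xi_k)_{k=1,2}\big).$$

If $v\ge0$, then $F=F^**\mathcal N(0,v)$. If $v<0$, then $F^*=F*\mathcal N(0,-v)$. In both cases $F=0$ implies $F^*=0$.

*Step 2: a functional equation.* Put $c=\rho^1_{12}/(\beta_1\beta_2)$. A Gaussian computation gives

$$\mathbb E_1[e_{\theta/\beta_1}(M^1)\,e_{\eta/\beta_2}(M^2)\mid M^3]=e^{-c\theta\eta}e_{\theta+\eta}(M^3).\tag{D.1}$$

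Let $h_{k,\theta}$ be a bridge of $e_{\theta/\beta_k}$ for mediator $k$, with $h_{k,0}=1$. Set

$$g(m^1,m^2)=h_{1,\theta}(m^1)\,h_{2,\eta}(m^2)-e^{-c\theta\eta}h_{1,\theta+\eta}(m^1).$$

Use (D.1) at $(\theta,\eta)$ and at $(\theta+\eta,0)$. Together with Lemma A.1, this shows that $g(M^1(0),M^2(0))$ is orthogonal to all bounded functions of $M^3(1)$. By (3.5), $F=0$, and hence $F^*=0$.

With $\chi_{k,\theta}=A_kh_{k,\theta}$, this reads

$$\chi_{1,\theta}\,\chi_{2,\eta}=e^{-c\theta\eta}\chi_{1,\theta+\eta}.$$

Taking $\theta=0$ gives $\chi_{2,\eta}=\chi_{1,\eta}$. So the functions $\Psi_\theta=e^{-c\theta^2/2}\chi_{1,\theta}$ satisfy $\Psi_0=1$ and $\Psi_\theta\Psi_\eta=\Psi_{\theta+\eta}$.

*Step 3: solving the equation.* As a Gaussian convolution of a bounded function, $\Psi_\theta$ extends to an entire function with

$$|\Psi_\theta(u+iy)|\le C_\theta\,e^{\kappa y^2},\qquad \kappa=\frac{\alpha_1^2}{2(1-\lambda_1)}.$$

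It has no zeros, since $\Psi_\theta\Psi_{-\theta}=1$. By Hadamard's theorem, $\Psi_\theta=e^q$ for a polynomial $q$ of degree at most 2.

The same bound applied to $\Psi_{n\theta}=e^{nq}$ shows that the quadratic coefficient of $q$ has modulus at most $\kappa/n$ for every $n$. It therefore vanishes. Boundedness on $\mathbb R$ then makes $\Psi_\theta$ a multiple of $e^{ib(\theta)u}$, with $b(\theta)$ real.

By injectivity of $A_k$, the function $h_{k,\theta}$ is almost everywhere a multiple of $e_{b(\theta)/\alpha_k}$. Both have mean 1, so they are equal. Lemma A.1 for mediators 1 and 2 now gives

$$b(\theta)\,b(\eta)=c\lambda_3\,\theta\eta.$$

Hence $b$ is linear and nonzero. This proves the claim for $k=1,2$.

For $k=3$, put $a_3=\beta_1/(a_1\alpha_1)$, and let $h$ be a bridge of $e_\eta$. By Lemma A.1, for all $\theta$,

$$0=\mathbb E_0[e_{a_1\theta}(M^1)\,(h-e_{a_3\eta})(M^3)]=\mathbb E_0[e_{a_1\alpha_1\theta}(M^3)\,(h-e_{a_3\eta})(M^3)].$$

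Uniqueness of Fourier transforms gives $h=e_{a_3\eta}$ almost everywhere. The claim is proved.

*Step 4: conclusion.* Return to the original labels. Lemma A.1 gives $a_ja_k\rho^0_{jk}=\rho^1_{jk}$ for distinct $j,k\le3$. So $a=a_1$ has the stated square.

For every real $\theta$ and vector $\eta$, (3.1) gives

$$\mathbb E[e_\theta(M(1))\,e^{i\eta^\top W(0)}]=\mathbb E_0[e_{a\theta}(M)\,e^{i\eta^\top W}],$$

$$\mathbb E[e_\theta(M(0))\,e^{i\eta^\top W(1)}]=\mathbb E_1[e_{\theta/a}(M)\,e^{i\eta^\top W}].$$

After multiplication by $e^{-\theta^2/2}$, the right sides are the characteristic functions of the stated Gaussian laws.

Finally, replacing the standardized $Z(1)$ by $-Z(1)$ preserves $P_0$, $P_1$, BA and (3.5), and changes $a$ into $-a$. ∎
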